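# Short proofs of two domination theorems for truncated circular parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanika and Kumar [*Bernoulli* **22** (2016) 2521–2547] showed that an estimator of a circular parameter which is equivariant under a compact group is dominated by its projection on a data-dependent arc, provided that the arc has length at most $2\pi/3$. We give a short, self-contained proof. It uses one vector-valued integral and one comparison of arc lengths, and needs no calculus of circular means or convex combinations. We also reprove their companion theorem for fixed arcs of length up to $\pi$. There, pairing supplementary angles replaces several pages of case analysis and weakens the distributional assumption.

## 1. Introduction

When a Euclidean parameter is known to lie in a closed convex set, projecting an estimator on that set reduces its squared error. This is the starting point of much work on restricted parameter spaces; see the review [4]. On a circle the principle can fail, because projection may send an estimate to the wrong end of an arc.

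Let $\mathbb S$ be the unit circle in $\mathbb R^2$. We describe its points by unit vectors or by angles, as convenient. The observation $Z\in\mathfrak Z$ has law $\mathsf P_\nu$, $\nu\in\Omega$, with density $f(z\mid\nu)$ relative to a $\sigma$-finite measure $\eta$. We estimate $h(\nu)\in\mathbb S$ under the loss
$$
\mathsf L(\nu,a)=1-\cos\bigl(h(\nu)-a\bigr)=1-\langle a,h(\nu)\rangle ,
$$
and write $\mathsf R(\nu,\delta)$ for the risk. Estimators are understood to be measurable, and densities and group actions jointly measurable.

Moors [6] discovered that an equivariant estimator of a Euclidean parameter can be improved by averaging over orbits and projecting on the resulting data-dependent set. Extensions appear in Kumar and Sharma [3] and Moors and van Houwelingen [7]. The circular version is the main result, Theorem 4.1, of Kanika and Kumar [2], and theirs is the only proof known to us. It passes through an addition formula for a branch of the arctangent, Carathéodory's theorem on the circle, a limiting argument for boundary points, and a projection inequality stated without proof.

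We keep the orbit average of Moors and of [2], but treat it as an unnormalized vector throughout. Such resultant vectors are standard in directional statistics [5], and the polar form of this one appears at the last step in [2]. Using it from the start makes both the loss and the group action linear, so that the first three ingredients just listed are not needed. The fourth is proved in a few lines.

The longest argument in [2] supports their Theorem 3.1, on fixed arcs. It treats unimodal and bimodal laws separately, subdivides the circle repeatedly, and invokes an integral inequality from the literature. We replace it by a single identity with nonnegative terms, obtained by pairing the angles $s$ and $\pi-s$ in the spirit of two-point symmetrization.

Section 2 contains the geometry, and Sections 3 and 4 contain the theorems, numbered as in [2]. Proofs are in the Appendix. The main theorem requires only (2.1), (2.2) and Sections A.1 and A.3.

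## 2. Definitions and preliminary results

### 2.1. Convexity

The nonempty closed convex subsets of $\mathbb S$ are $\mathbb S$ itself and the closed arcs $A$ of length $l(A)\le\pi$, including single points. The smallest one containing a set $B$, when it exists, is denoted by $\mathsf{cc}(B)$. Below, "arc" always means a closed arc of length at most $\pi$.

### 2.2. Projection

The projection $\phi_0$ of $\phi\in\mathbb S$ on an arc $A$ is the point of $A$ nearest to $\phi$. It is unique unless $\phi$ is antipodal to the midpoint of $A$. In that case we choose between the end points by a fair coin (see Remark 4.1). Let $\Pi_A(\phi)\in\mathbb R^2$ be the mean of the vector $\phi_0$ over the coin toss, so that $\Pi_A(\phi)=\phi_0$ when there is no tie.

An orthogonal map $T$ preserves arcs, inclusions and distances. Hence
$$
\mathsf{cc}(TB)=T\,\mathsf{cc}(B),\qquad \Pi_{TA}(T\phi)=T\,\Pi_A(\phi). \tag{2.1}
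$$

Measure angles from a point $\psi\in A$, so that $\psi=0$ and $A=[-b,c]$ with $b,c\ge0$. The antipode of the midpoint is $t^*=\pi+(c-b)/2$, and an angle $t\in[0,\pi]$ has projection
$$
t_0=\begin{cases}\min(t,c),& t<t^*,\\ c\text{ or }-b,& t=t^*,\\ -b,& t>t^*.\end{cases} \tag{2.2}
$$

The first lemma is the inequality of [2, Lemma 2.4], made strict in all cases by the coin.

**Lemma 2.1.** *If $A$ is an arc with $l(A)\le 2\pi/3$ and $\phi\notin A$, then*
$$
\langle \Pi_A(\phi)-\phi,\ \psi\rangle>0\qquad\text{for every }\psi\in A .
$$

For longer arcs, improvement can be expected only on average. Let $\theta$ be a random angle such that $\theta-\psi$ has Lebesgue density $p$ on $(-\pi,\pi)$. The condition we need is
$$
p(s)\ge p(\pi-s)\quad\text{and}\quad p(-s)\ge p(s-\pi)\qquad\text{for }0<s<\pi/2. \tag{2.3}
$$
The symmetric unimodal laws and the antipodal mixtures allowed by conditions (C1) and (C2) of [2] all have the form
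$$
p(t)=\varepsilon\, r(|t|)+(1-\varepsilon)\,r(\pi-|t|),\qquad \tfrac12\le\varepsilon\le1, \tag{2.4}
$$
where $r\ge0$ is nonincreasing and nonconstant on $(0,\pi)$. They satisfy (2.3), since
$$
p(s)-p(\pi-s)=(2\varepsilon-1)\{r(s)-r(\pi-s)\}.
$$
The further requirement in (C2), that a ratio of derivatives be monotone, will not be used.

**Lemma 2.2.** *Let $A$ be an arc containing $\psi$. Assume (2.3) and $\Pr(\theta\notin A)>0$, and put $\Delta=\mathsf E\cos(\theta_0-\psi)-\mathsf E\cos(\theta-\psi)$.*

(i) *We have $\Delta\ge0$, with strict inequality if $l(A)<\pi$.*

(ii) *If $l(A)=\pi$ and (2.4) holds, then $\Delta=0$ exactly when $\varepsilon=1/2$ and $\psi$ is an end point of $A$.*

## 3. Improving estimators on a fixed arc

Put $\mathcal A=\mathsf{cc}(h(\Omega))$. Applying the two lemmas with $\psi=h(\nu)$ gives the following theorem.

**Theorem 3.1.** *Let $\mathcal A$ be an arc, and let $\delta_0$ be the projection of an estimator $\delta$ on $\mathcal A$. Suppose that either*

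(a) *$l(\mathcal A)\le2\pi/3$, or*

(b) *for each $\nu$, the error $\delta(Z)-h(\nu)$ has a density of the form (2.4), where $r$ and $\varepsilon$ may depend on $\nu$.*

*Then $\mathsf R(\nu,\delta_0)\le\mathsf R(\nu,\delta)$ for all $\nu$. The inequality is strict whenever $\mathsf P_\nu(\delta(Z)\notin\mathcal A)>0$, unless $l(\mathcal A)=\pi$, $\varepsilon=1/2$ and $h(\nu)$ is an end point of $\mathcal A$. If $l(\mathcal A)<\pi$, condition (2.3) suffices in (b).*

**Remark 3.1.** The exception is not listed in [2], but it cannot be removed. Take $\Omega=[0,\pi]$, $h(\nu)=\nu$ and $\delta(Z)=Z$. For interior $\nu$, let $Z$ have a symmetric triangular density centred at $\nu$ and supported in $[0,\pi]$. At the two end points, let $Z$ follow an equal mixture of antipodal circular normal laws with modes $0$ and $\pi$. By Lemma 2.2(ii), $\delta$ and $\delta_0$ have the same risk function.

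## 4. Inadmissibility of equivariant rules

We use the setting of [2, Section 4]. The problem is invariant under a compact group $\mathcal G$, whose Haar probability measure $\lambda$ is both left and right invariant. Thus $gZ\sim\mathsf P_{g\nu}$ when $Z\sim\mathsf P_\nu$, and $\mathsf L(g\nu,\tilde ga)=\mathsf L(\nu,a)$ for the induced maps $\tilde g$ on actions.

Each $\tilde g$ has the *circular property*: it is of the form $\phi\mapsto\alpha\pm\phi$. In other words, it is an orthogonal map of $\mathbb R^2$. Taking $a=h(\nu)$ in the invariance of the loss gives
$$
h(g\nu)=\tilde g\,h(\nu). \tag{4.1}
$$
An estimator $\delta$ is equivariant if $\delta(gz)=\tilde g\,\delta(z)$.

We use versions of the densities that obey the change-of-variables rule
$$
f(gz\mid g\nu)=J(g,z)\,f(z\mid\nu),\qquad J(g,z)>0, \tag{4.2}
$$
for all $\nu$, outside an $\eta$-null set that may depend on $g$. The proof in [2] uses this rule with $J=1$. It is no restriction on the model, since such versions always exist (Section A.4).

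Define the scalar and the vector
$$
q(z,\nu)=\int_{\mathcal G}f(z\mid g\nu)\,d\lambda(g),\qquad
m(z,\nu)=\int_{\mathcal G}h(g\nu)\,f(z\mid g\nu)\,d\lambda(g).
$$
In this notation, the reduced estimation space of [2] is
$$
\mathcal A_z=\mathsf{cc}\{h_z(\nu):\nu\in\Omega\},\qquad
h_z(\nu)=\begin{cases}m(z,\nu)/\|m(z,\nu)\|,& q(z,\nu)>0,\\ h(\nu),& q(z,\nu)=0.\end{cases}
$$
As in [2], the definition presupposes that $m\ne0$ where $q>0$. It is enough that this hold for almost every $z$, for each $\nu$, with undefined values omitted when $\mathcal A_z$ is formed.

**Theorem 4.1.** *Suppose that $\mathcal A_Z$ is an arc with $l(\mathcal A_Z)\le2\pi/3$, almost surely under every $\mathsf P_\nu$. Let $\delta$ be equivariant, and let $\delta_0(z)$ be the projection of $\delta(z)$ on $\mathcal A_z$. Then*
$$
\mathsf R(\nu,\delta_0)\le\mathsf R(\nu,\delta)\qquad\text{for all }\nu\in\Omega,
$$
*with strict inequality exactly when $\mathsf P_\nu(\delta(Z)\notin\mathcal A_Z)>0$. In particular, $\delta_0$ dominates $\delta$ if this probability is positive for some $\nu$.*

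The next two remarks explain our conventions and are not used in the proof.

**Remark 4.1.** If the projection is almost surely unique, the coin plays no role. If ties are instead broken by a nonrandom equivariant rule, the same proof gives the weak inequality, and gives the full conclusion when $l(\mathcal A_Z)<2\pi/3$.

At length exactly $2\pi/3$, such a rule can lose strictness. Take the trivial group, $Z=\nu=h(\nu)\in\{0,2\pi/3\}$, $\delta(0)=4\pi/3$ and $\delta(2\pi/3)=2\pi/3$. Breaking the tie in favour of $2\pi/3$ leaves the risk unchanged.

**Remark 4.2.** Since $\mathcal A_z$ involves all $\nu$ at once, arbitrary versions of the densities cannot be allowed. Let $Z\sim N(\nu,1)$, with the angle $h(\nu)=\nu\in[-1,1]$, the group of sign changes, and $\delta(z)=\operatorname{sign}z$. Reset $f(z\mid-\nu)$ to zero whenever $z>0$, $\nu>0$ and $z-\nu$ is rational. This changes each density only on a null set.

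Now $\mathcal A_z=[0,1]$ for $z>0$, whereas $\mathcal A_z\subset(-1,0]$ for $z<0$. Projection therefore changes $\delta$ only where $\delta=-1$, and it increases the risk at $\nu=-1$.

## 5. Concluding remarks

The proof of Theorem 4.1 uses the dimension only through Lemma 2.1. This bears on the question about higher-dimensional spheres raised in [2]. Let $A$ be a closed geodesically convex subset of a unit sphere, with diameter less than $\pi/2$, and let $x_0\in A$ be nearest to $x\notin A$; see [1] for such projections. Differentiating $\langle x,\cdot\rangle$ along the geodesic from $x_0$ to $\psi\in A$ gives
$$
\langle x,\psi\rangle\le\langle x,x_0\rangle\langle x_0,\psi\rangle<\langle x_0,\psi\rangle .
$$
Hence the conclusion of Theorem 4.1 holds for orthogonal actions on any sphere, provided that, almost surely, $\mathcal A_Z$ has diameter less than $\pi/2$ and the projection is unique.

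## Appendix

### A.1. Proof of Lemma 2.1

Use the coordinates of (2.2), oriented so that $\phi=t\in(c,\pi]$. The end point $c$ is strictly closer to $\psi=0$ than $t$ is. The end point $-b$ can be selected only when
$$
t\ \ge\ t^*\ \ge\ \pi-b/2\ \ge\ b,
$$
where the last inequality is $b\le2\pi/3$. It is then no farther from $0$ than $t$ is, and it is strictly closer if $t>t^*$. At $t=t^*$, the point $c$ is selected with probability at least $1/2$. In every case the mean of $\cos t_0$ exceeds $\cos t$. ∎

### A.2. Proof of Lemma 2.2

Use the coordinates of (2.2), and for $0<s<\pi/2$ put
$$
u(s)=\cos s_0-\cos s,\qquad w(s)=\cos s_0+\cos\bigl((\pi-s)_0\bigr).
$$
Since $\cos(\pi-s)=-\cos s$, the contribution of $\theta\in(0,\pi)$ to $\Delta$ is
$$
\int_0^{\pi/2}\Bigl[u(s)\{p(s)-p(\pi-s)\}+w(s)\,p(\pi-s)\Bigr]\,ds. \tag{A.1}
$$
Because $t^*\ge\pi/2$, we have $s_0=\min(s,c)$. So $u(s)\ge0$, strictly if $s>c$. Moreover,
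$$
|s_0|+|(\pi-s)_0|\quad\text{equals}\quad \min(s,c)+\min(\pi-s,c)\quad\text{or}\quad\min(s,c)+b. \tag{A.2}
$$
Both sums are at most $\pi$. Thus $w(s)\ge0$, strictly if the relevant sum is less than $\pi$. By (2.3), both terms in (A.1) are nonnegative. Reflection gives the same conclusion for $\theta\in(-\pi,0)$, so $\Delta\ge0$.

(i) Let $b+c<\pi$. By (A.2), $w(s)>0$ whenever $\pi-s>c$. The integrand in (A.1) is at least $w(s)p(\pi-s)$, and also at least $\min\{u(s),w(s)\}\,p(s)$. It is therefore positive whenever $s$ or $\pi-s$ is a point outside $A$ at which $p>0$. The other half circle is treated alike, and $\Delta>0$ follows.

(ii) Let $b+c=\pi$, and assume by symmetry that $c\le b$. If $c=0$, then $w=0$ and the lower half circle contributes nothing. Hence
$$
\Delta=(2\varepsilon-1)\int_0^{\pi/2}(1-\cos s)\{r(s)-r(\pi-s)\}\,ds,
$$
which vanishes exactly when $\varepsilon=1/2$.

Now let $c>0$ and suppose that $\Delta=0$. Here $t^*=\pi/2+c$, so (A.2) gives $w(s)>0$ both for $s<c$ and for $s>\pi/2-c$. By (A.1), $p$ vanishes almost everywhere on $(\pi-c,\pi)$ and on $(\pi/2,\pi/2+c)$. The first fact forces $\varepsilon=1$, since $r>0$ near $0$. The second then gives $p=0$ on $(\pi/2,\pi)$ by monotonicity. The first term of (A.1) now gives $p=0$ almost everywhere on $(c,\pi/2)$. As $p$ is even, $\theta\in[-c,c]\subset A$ almost surely, a contradiction. ∎

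### A.3. Proof of Theorem 4.1

Put $V(z)=\Pi_{\mathcal A_z}(\delta(z))-\delta(z)$ and $B=\{z:\delta(z)\notin\mathcal A_z\}$. The gain in risk is
$$
\Delta(\nu)=\mathsf R(\nu,\delta)-\mathsf R(\nu,\delta_0)=\mathsf E_\nu\langle V(Z),h(\nu)\rangle .
$$

Fix $k\in\mathcal G$. The substitution $g\mapsto kgk^{-1}$, together with (4.1) and (4.2), gives
$$
m(kz,k\nu)=\int_{\mathcal G}h(kg\nu)\,f(kz\mid kg\nu)\,d\lambda(g)=J(k,z)\,\tilde k\,m(z,\nu),
$$
and likewise $q(kz,k\nu)=J(k,z)\,q(z,\nu)$. Thus, outside a null set, $h_{kz}(k\nu)=\tilde k\,h_z(\nu)$ for all $\nu$. By (2.1), $\mathcal A_{kz}=\tilde k\mathcal A_z$ and $V(kz)=\tilde k\,V(z)$. Since $kZ\sim\mathsf P_{k\nu}$ and $\tilde k$ is orthogonal, it follows that $\Delta(k\nu)=\Delta(\nu)$ and $\mathsf P_{k\nu}(B)=\mathsf P_\nu(B)$.

Average these two identities over $k$. As $\|V\|\le2$, Fubini's theorem gives
$$
\Delta(\nu)=\int_B\langle V(z),m(z,\nu)\rangle\,d\eta(z),\qquad
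\mathsf P_\nu(B)=\int_B q(z,\nu)\,d\eta(z).
$$
Where $q=0$, both integrands vanish. At almost every other point of $B$, the vector $m(z,\nu)$ is a positive multiple of $h_z(\nu)\in\mathcal A_z$, so both integrands are positive by Lemma 2.1. Hence $\Delta(\nu)\ge0$, with strict inequality exactly when $\mathsf P_\nu(B)>0$. ∎

### A.4. Existence of densities satisfying (4.2)

This is the usual Haar averaging construction. Let $\eta_1$ be a probability measure equivalent to $\eta$, and define the invariant probability measure $\bar\eta(C)=\int\eta_1(gC)\,d\lambda(g)$. If $\bar\eta(C)=0$, then $\eta(gC)=0$ for some $g$, so $\mathsf P_\nu(C)=\mathsf P_{g\nu}(gC)=0$. Consequently $\mathsf P_\nu$ has $\bar\eta$-density $f_1(z\mid\nu)=\kappa(z)f(z\mid\nu)$, where $\kappa$ is the density of the part of $\eta$ that is absolutely continuous with respect to $\bar\eta$.

By invariance, $z\mapsto f_1(gz\mid g\nu)$ is also an $\bar\eta$-density of $\mathsf P_\nu$, for every $g$. So is the average
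$$
\bar f(z\mid\nu)=\int_{\mathcal G}f_1(gz\mid g\nu)\,d\lambda(g),
$$
which we reset to zero where it is infinite. Right invariance of $\lambda$ gives $\bar f(kz\mid k\nu)=\bar f(z\mid\nu)$ for all $k$, $z$ and $\nu$. The factor $\kappa$ cancels in $m/\|m\|$, so for each $\nu$ the direction $h_Z(\nu)$ is almost surely unchanged. ∎
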